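# Sharp Design Conditions for Posterior Consistency of Nested Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Dunson proved strong $L_1$ consistency of the nested Gaussian process (nGP) posterior when the largest gap $h_J$ between $J$ design points is $O(1/J)$ and the variance hyperpriors satisfy an exponential tail condition. We remove the tail condition and determine how large the gaps may be. For the nGP of orders $(m,n)$, the condition $h_J=o(J^{-1/(2m)})$ gives strong $L_2$ consistency on the whole reproducing kernel Hilbert space under every nondegenerate hyperprior, and no weaker bound on $h_J$ does. For the default inverse gamma hyperpriors and functions with $m+n$ square integrable derivatives, the exact condition is $h_J=o(J^{-1/\{(2m+1)(2n+1)\}})$. Either layer of the prior used alone needs a polynomially finer design. These thresholds are caused by prior mass at small variances: once that mass is removed, polylogarithmically small gaps suffice.

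**Key words**: Hyperprior; Marginal likelihood; Nested Gaussian processes; Posterior consistency; Smoothing spline; Unbalanced design.

## 1 Introduction

Suppose that a function $U$ on $[0,1]$ is observed with noise,
$$Y_j=U(t_j)+\varepsilon_j,\qquad j=1,\dots,J,$$
at fixed points $0\le t_1\le\dots\le t_J\le1$. The errors are independent $\mathsf N(0,\sigma_\varepsilon^2)$, with $\sigma^2_\varepsilon$ unknown. Put $t_0=0$ and $t_{J+1}=1$, and call $h_J=\max_{0\le j\le J}(t_{j+1}-t_j)$ the mesh. Our concern is with designs that sample some regions far more heavily than others. Local averaging recovers a continuous $U$ whenever $h_J\to0$. A hierarchical Bayes procedure may fail to, because a heavily sampled region can set the smoothing parameters for all the others.

The nested Gaussian process (nGP) of Zhu and Dunson (2013) centers the $m$th derivative of $U$ on a second process, whose $n$th derivative is white noise. Their Theorem 2 establishes strong $L_1$ consistency at every function in the reproducing kernel Hilbert space (RKHS) of the prior. Its proof follows Choi and Schervish (2007). It assumes $h_J=O(1/J)$ and an exponential tail condition on each of four variance hyperpriors.

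Much is now known about Gaussian priors with a learned scale. Szabó, van der Vaart and van Zanten (2013) and Rousseau and Szabó (2017) locate the scale through the marginal likelihood and derive adaptive rates. The closest work to ours is Sniekers and van der Vaart (2015). They obtain oracle rates in fixed design regression with one inverse gamma scale and known noise variance. They measure loss at the design points and impose regularity conditions on the eigenvalues of the prior covariance matrix. Bach and Klein (2021) obtain nearly optimal rates for penalized splines with suitable hyperpriors. A loss that averages over design points, however, gives almost no weight to a sparsely sampled region.

Integrated error bounds in terms of the mesh are given by Teckentrup (2020) and Wynne, Briol and Girolami (2021). Their bounds allow estimated hyperparameters, but control of the estimates is a hypothesis. On the negative side, Ročková and Rousseau (2021) show on a regular design that hierarchical Gaussian priors do not attain locally adaptive rates. We know of no earlier result that identifies the mesh at which a learned scale destroys consistency.

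This paper finds that mesh for the nGP. Over all hyperpriors the threshold is $J^{-1/(2m)}$, with no tail condition, which strictly extends the theorem of Zhu and Dunson. For their default hyperpriors and smooth functions it is $J^{-1/\{(2m+1)(2n+1)\}}$. In the case $m=2$, $n=1$ for which they present their algorithm, the requirement $O(J^{-1})$ thus becomes $o(J^{-1/4})$ and $o(J^{-1/15})$, respectively. The two smoothing spline priors that make up this nGP need $o(J^{-1/5})$ and $o(J^{-1/7})$, so nesting has a provable benefit.

Section 2 states the results, Section 3 discusses their limits, and Appendix A contains the proofs.

## 2 Nested Gaussian Process Prior

### 2.1 Definition and Properties

Fix $m\ge2$ and $n\ge1$, and put $M=m+n$. The nGP solves $D^mU=A+\sigma_U\dot W_U$ and $D^nA=\sigma_A\dot W_A$, with independent initial values $\mu_i\sim\mathsf N(0,\sigma_\mu^2)$ and $\alpha_i\sim\mathsf N(0,\sigma^2_\alpha)$. We abbreviate
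$$\theta=(p,q,u,v)=(\sigma_\mu^2,\sigma_\alpha^2,\sigma_U^2,\sigma_A^2)\in[0,\infty)^4,\qquad s=\sigma_\varepsilon^2 .$$
Integrating the equations gives (Zhu and Dunson 2013, Lemma 1)
$$U(t)=\sum_{i<m}\mu_i\frac{t^i}{i!}+\sum_{i<n}\alpha_i\frac{t^{m+i}}{(m+i)!}+\sqrt u\,X_m(t)+\sqrt v\,X_M(t),\qquad X_k(t)=\int_0^t\frac{(t-y)^{k-1}}{(k-1)!}\,dW_k(y),$$
where $W_m,W_M$ are independent Wiener processes.

Let $H^k$ be the Sobolev space with $\|g\|_{H^k}^2=\sum_{i<k}D^ig(0)^2+\|D^kg\|_2^2$. The squared RKHS norm $\|g\|_\theta^2$ is the least sum of squared norms over decompositions of $g$ into the four components (Aronszajn 1950). Hence
$$\|g\|_\theta^2\le(p^{-1}+u^{-1})\|g\|_{H^m}^2,\qquad \|g\|^2_\theta\le(p^{-1}+q^{-1}+v^{-1})\|g\|^2_{H^M},\tag{1}$$
and the RKHS equals $H^m$ as a set when $p,u>0$.

Let $(U_0,s_0)$ be the true parameter. The posterior is *consistent in $L_r$* at $U_0$ if, for every $\eta>0$,
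$$\Pi(\|U-U_0\|_r<\eta,\ |s-s_0|<\eta\mid Y)\to1\quad\text{almost surely}.$$
It *contracts at rate* $\epsilon_J$ if $\Pi(\|U-U_0\|_2>a_J\epsilon_J\mid Y)\to0$ almost surely for every $a_J\to\infty$. The design may change with $J$, and the joint law of the data for different $J$ is arbitrary. We always assume that some design point lies in $[1/4,1]$.

Write $|x|$ for the Euclidean norm, $|g|^2=\sum_jg(t_j)^2$ for a function $g$, and $f=(U_0(t_j))_j$. Let $K_\theta$ be the prior covariance matrix of $(U(t_j))_j$, and put $S_\theta=K_\theta(I+K_\theta)^{-1}$. Define
$$G(\theta)=\log\det(I+K_\theta),\qquad B(\theta)=f^\top(I+K_\theta)^{-1}f=\min_g\{|g-U_0|^2+\|g\|_\theta^2\},\qquad \Psi=G+B.$$

The effective dimension $\operatorname{tr}S_\theta$ never exceeds $G(\theta)$; see Flynn (2025) for comparisons of the two quantities. For general covariance matrices their ratio can be close to one even when both are large. The next lemma excludes this for the nGP, and is the reason no tail condition is needed.

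**Lemma 1.** *There is $c_0=c_0(m,n)\in(0,1/2]$ such that, for every $J\ge2$, every design and every $\theta$,*
$$\operatorname{tr}S_\theta\le(1-c_0)G(\theta)+\log J .$$

**Assumption 1.** Under the prior, $s>0$ is independent of $\theta$, and $s_0>0$ belongs to its support.

**Theorem 1.** *Let Assumption 1 hold. Suppose that $\log J\le d_J=o(J)$ and $\Pi\{\Psi(\theta)\le d_J\}\ge e^{-d_J}$ for large $J$.*

*(a) There is $C_*=C_*(m,n,s_0)$ such that $\Pi\{\Psi(\theta)\le C_*d_J,\ |s-s_0|<\eta\mid Y\}\to1$ almost surely for every $\eta>0$.*

*(b) If $U_0$ is continuous, the posterior is consistent in $L_2$ when $h_Jd_J\to0$, and in $L_\infty$ when $h_Jd_J^2\to0$.*

*(c) Let $U_0$ be Hölder of order $\beta\in(0,m]$, or let $U_0\in H^m$ and $\beta=m$. If $h_Jd_J\to0$, the posterior contracts at rate $(h_Jd_J)^{1/2}+d_J^{-\beta}$.*

Sections A.2 and A.3 prove these two results.

### 2.2 Arbitrary Hyperpriors

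**Assumption 2.** $\Pi(p>0,\,u>0)>0$.

Under this assumption the four variances may be dependent and may have any tails.

**Theorem 2.** *Let Assumption 1 hold, and let $\delta_J\ge1/J$.*

*(a) If Assumption 2 holds and $h_J=o(J^{-1/(2m)})$, the posterior is consistent in $L_2$ at every $U_0\in H^m$.*

*(b) If $\limsup\delta_JJ^{1/(2m)}>0$, there are designs with $h_J\le\delta_J$, a hyperprior satisfying Assumption 2, and a function $U_0\in H^m$ at which the posterior is not consistent in $L_1$.*

*(c) If $\limsup\delta_JJ^{1/(2m)}=\infty$, the four variances in (b) can be taken independent, with densities of bounded support.*

The proof occupies Section A.4. Part (a) contains Theorem 2 of Zhu and Dunson (2013). Part (c) shows that restoring their tail condition would not improve the exponent.

On their designs we also obtain stronger conclusions. The *default prior* is the one they use in computation: $p,q$ are positive constants, and $u,v,s$ are independent inverse gamma variables.

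**Corollary 1.** *(a) Let Assumptions 1 and 2 hold and $h_J=O(1/J)$. The posterior is consistent in $L_2$ at every continuous $U_0$, and in $L_\infty$ at every $U_0\in H^m$.*

*(b) Under the default prior, with $U_0$ and $\beta$ as in Theorem 1(c), the posterior contracts at rate $(h_JJ^{1/(2\beta+1)})^{1/2}$ whenever this tends to zero.*

See Section A.5. When $h_J=O(1/J)$, part (b) gives the minimax rate $J^{-\beta/(2\beta+1)}$, which Sniekers and van der Vaart (2015) obtained for a single scale and empirical loss.

### 2.3 The Default Prior and Comparison with Smoothing Splines

**Assumption 3.** The variances $p,q$ are positive constants, $u,v>0$ are independent, and $\Pi(|s-s_0|\le\eta)\ge c\eta$ for some $c>0$ and all small $\eta$.

**Assumption 4.** For some $\gamma\ge1$, both $-\log\Pi(u\le x)$ and $-\log\Pi(v\le x)$ are of exact order $x^{-\gamma}$ as $x\downarrow0$.

The default prior satisfies Assumptions 1–4 with $\gamma=1$.

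Call a sequence of designs *left-dense* if, for some constant $C$, every closed subinterval of $[0,1/2]$ of length $C/J$ contains a design point. Let $N_J$ be the number of design points in $(1/2,1]$. Equal spacing within each half gives a left-dense design with $h_J\asymp1/N_J$, for any $1\le N_J\le J/2$.

**Theorem 3.** *Let Assumptions 1, 3 and 4 hold, and put*
$$\kappa=\frac1{(2m\gamma+1)(2n\gamma+1)} .$$

*(a) If $h_J=o(J^{-\kappa})$, the posterior is consistent in $L_2$ at every $U_0\in H^M$.*

*(b) For every left-dense sequence with $\liminf N_JJ^{-\kappa}<\infty$, there are $U_0\in C^\infty[0,1]$ and $\eta>0$ such that $\liminf\Pi(\|U-U_0\|_1<\eta\mid Y)=0$ almost surely.*

*Hence a bound $h_J\le\delta_J$, with $\delta_J\ge 1/J$, guarantees consistency on $H^M$ if and only if $\delta_J=o(J^{-\kappa})$.*

The proof, in Section A.7, follows a simple mechanism. Take $\gamma=1$. A heavily sampled flat region pushes $u$ down to order $J^{-1/(2m+1)}$, where the hyperprior stops it. The rough layer then acts as noise for the smooth layer. The pressure on $v$ is therefore that of a sample of size $1/u$ rather than $J$, and $v$ stops at order $u^{1/(2n+1)}$. A sparse region is learned if it contains many more than $1/v$ well spread points.

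Deleting one layer leaves a smoothing spline prior and removes this protection.

**Corollary 2.** *In the default prior, set either $v=0$ and $k=m$, or $u=0$ and $k=M$. The conclusions of Theorem 3 then hold with $\kappa=1/(2k+1)$.*

Since $(2m+1)(2n+1)=2M+1+4mn$, the nGP tolerates polynomially larger gaps than either layer. The last result shows that the polynomial thresholds come from the lower tail of the hyperprior.

**Theorem 4.** *Let Assumptions 1 and 3 hold, with $\Pi(u\ge u_*)=1$ for some $u_*>0$. If $h_J=o\{(\log J)^{-4M}\}$, the posterior is consistent in $L_2$ at every $U_0\in H^m$.*

Theorem 4 is proved in Section A.6 and Corollary 2 in Section A.8.

## 3 Discussion

None of the consistency results restricts the upper tails of the hyperpriors. The design requirement depends instead on their behavior near zero. Making that tail thinner reduces the exponent $\kappa$, and truncating it reduces the requirement to a power of $\log J$.

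Theorems 2 and 3 are sharp as conditions on the mesh. They do not classify individual designs: Theorem 1 can give consistency beyond the threshold of Theorem 2 when a design has small $G$. For the default prior on all of $H^m$, rather than $H^M$, we have not found the exact exponent. Theorem 3(b) and Corollary 1(b) place it between $1/\{(2m+1)(2n+1)\}$ and $1/(2m+1)$. We also do not claim that the power of the logarithm in Theorem 4 is optimal.

Finally, the benefit of nesting proved here concerns uneven sampling. It does not imply adaptation to locally varying smoothness.

## A Appendix: Proofs of Theoretical Results

Comparing the marginal likelihood with a deterministic criterion follows Szabó et al. (2013) and Sniekers and van der Vaart (2015). The partition in Section A.2 is of the kind introduced by Birman and Solomyak (1967). Lemma 2(iii) is a sampling inequality of the type used in scattered data approximation.

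### A.1 Preliminary Estimates

Dividing the data by $\sqrt{s_0}$ preserves the assumptions and changes $\Psi$ by bounded factors, so we take $s_0=1$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $J$ or $\theta$. In Lemmas 1–3 they depend only on $m,n$. All exceptional probabilities are summable, and all arguments also apply along subsequences.

Let $R_k$ be the covariance matrix of $(X_k(t_j))_j$, and put
$$V(\ell)=u\ell^{2m-1}+v\ell^{2M-1}.$$
The function $G$ is increasing, concave and subadditive in $\theta$. We use three further facts.

First, a centered Gaussian vector $Z$ in a Hilbert space, with covariance $\Gamma$, satisfies (Laurent and Massart 2000, Lemma 1)
$$P\{\|Z\|^2>\operatorname{tr}\Gamma+2(x\operatorname{tr}\Gamma^2)^{1/2}+2x\|\Gamma\|\}\le e^{-x}.\tag{2}$$

Second, let $\lambda_i(\Gamma)$ be the eigenvalues in decreasing order. For a subspace $E$ of dimension at most $d$, Ky Fan's principle gives
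$$\sum_{i>d}\lambda_i(\Gamma)\le\mathsf E\operatorname{dist}(Z,E)^2.\tag{3}$$

Third, on an interval of length $\ell$, split the integrals defining $X_k$ at the left endpoint. This writes $U$ as a random polynomial of degree less than $M$ plus a remainder $Z$ with
$$\mathsf EZ(t)^2\le V(\ell),\qquad \mathsf E\sup Z^2\lesssim V(\ell).\tag{4}$$

**Lemma 2.** *There is a constant $C_0$ for which the following hold.*

*(i) For every design,*
$$\log\{1+c\max(p,q,u,v)\}\le G(\theta)\lesssim\log\{1+J(p+q)\}+(Ju)^{1/(2m)}+(Jv)^{1/(2M)}.$$

*(ii) Suppose every closed subinterval of $[0,1/2]$ of length $h$ contains a design point, and $C_0h\le\ell\le1/2$. There are $\lfloor1/(2\ell)\rfloor$ linearly independent vectors $x_i\in\mathbb R^J$ that annihilate polynomials of degree less than $M$, such that $x=\sum a_ix_i$ satisfies*
$$|x|^2\lesssim(h/\ell)|a|^2,\qquad x^\top R_kx\asymp\ell^{2k-1}|a|^2\quad(k=m,M).$$
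*Consequently $G(\theta)\gtrsim\ell^{-1}\log\{1+c\ell V(\ell)/h\}$.*

*(iii) Let $h=h_J$ and $C_0h\le\ell\le1/2$. Divide $[0,1]$ into $\lfloor1/\ell\rfloor$ equal cells, and let $\|g\|_{(\ell)}^2$ be the sum over cells of $\sup g^2$. There is a linear map $\mathcal Ix(t)=\sum_jw_j(t)x_j$, with $\sum_jw_j(t)^2\lesssim h/\ell$, such that*
$$\|\mathcal Ix\|_{(\ell)}^2\lesssim\frac h\ell|x|^2,\qquad\|g-\mathcal Ig\|_{(\ell)}^2\lesssim V(\ell)\|g\|_\theta^2,\qquad\mathsf E_\theta\|U-\mathcal IU\|^2_{(\ell)}\lesssim\frac{V(\ell)}\ell .$$

Here $\mathcal I$ acts on a function through its design values, and $\mathsf E_\theta$ is prior expectation. Note that $\|g\|_\infty\le\|g\|_{(\ell)}$ and $\|g\|_2^2\le2\ell\|g\|_{(\ell)}^2$.

*Proof.* (i) The lower bound follows from $G\ge\log(1+\operatorname{tr}K_\theta)$ and the design point in $[1/4,1]$.

For the upper bound, apply (3) and (4) to piecewise polynomials on $r$ equal intervals. This gives $\sum_{i>Mr}\lambda_i(R_k)\le Jr^{1-2k}$. Together with $\operatorname{tr}R_k\le J$, it implies $\lambda_i(R_k)\lesssim Ji^{-2k}$. Now use subadditivity, the rank bound $M$ for the polynomial part, and
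$$\sum_{i\ge1}\log(1+xi^{-2k})\le\int_0^\infty\log(1+xy^{-2k})\,dy\lesssim x^{1/(2k)}.\tag{5}$$

(ii) Take $\lfloor1/(2\ell)\rfloor$ disjoint open intervals of length $\ell$ in $[0,1/2]$. Cut each into $2M+1$ equal parts, and keep the $M+1$ odd-numbered parts. For large $C_0$ we can form $r\asymp\ell/h$ disjoint tuples of design points, each with one point in every kept part.

Let $x_i^\top g$ be $\ell^M$ times the average of the $M$th divided differences of $g$ over the tuples in the $i$th interval. Then $x_i$ has $(M+1)r$ nonzero entries, each $O(1/r)$, and it annihilates polynomials of degree less than $M$.

It follows that $x_i^\top X_k=\int w\,dW_k$, where $w$ is supported in the $i$th interval and $|w|\lesssim\ell^{k-1}$. If $b$ is the left endpoint of that interval, Taylor's formula gives
$$\ell^M=x_i^\top(\cdot-b)^M=\int w(t)\,D^k(t-b)^M\,dt\lesssim\|w\|_2\,\ell^{M-k+1/2}.$$
Thus $\|w\|_2^2\asymp\ell^{2k-1}$. Different intervals give disjoint supports, which proves both estimates. The bound on $G$ follows from the min-max principle.

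(iii) Form such tuples in the interior of every cell, and average their Lagrange interpolants. At each $t$ there are $O(\ell/h)$ nonzero weights, each $O(h/\ell)$, all belonging to the cell of $t$. This proves the bounds on $\sum_jw_j^2$ and on $\mathcal Ix$.

On each cell, $\mathcal I$ is bounded in supremum norm and reproduces polynomials of degree less than $M$. Its error is therefore at most a constant times that of the best such polynomial. Taylor's formula gives $\|g-\mathcal Ig\|_{(\ell)}^2\lesssim\ell^{2k-1}\|D^kg\|_2^2$ for $k=m,M$. Applying this to the components of $g$ proves the second inequality, and (4) proves the third. ∎

For a left-dense design, choose $\ell$ in (ii) as small as permitted subject to $J\ell V(\ell)\ge1$. This gives
$$G(\theta)\ge c\min\{(Ju)^{1/(2m)}+(Jv)^{1/(2M)},\,J\}-C,\tag{6}$$
the bound being trivial when no such $\ell$ exists.

### A.2 Proof of Lemma 1

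Divide the indices into consecutive blocks. A block starting at $i$ ends at the first $j$ with $(j-i+1)V(t_j-t_i)\ge1$. This produces $N$ complete blocks and possibly one incomplete block. Write $\lambda_i=\lambda_i(K_\theta)$.

*The eigenvalue tail.* Remove the last point of each complete block. Every resulting block, with $k$ points and span $\ell$, has $kV(\ell)<1$. Split its span into $r$ equal pieces. Let $E$ consist of the vectors that are polynomial of degree less than $M$ on each piece and arbitrary at the removed points. Since $V(\ell/r)\le V(\ell)/r$, (3) and (4) give
$$\sum_{i>(Mr+1)(N+1)}\lambda_i\le(N+1)/r .\tag{7}$$

*The number of blocks.* We claim that
$$N+1\le C_1\{G(\theta)+\log J\}.\tag{8}$$
We may assume $w=u+v>0$, since otherwise $N=0$. Put $\theta^+=(p+w,q+w,u,v)$. Subadditivity and both bounds in Lemma 2(i) give
$$G(\theta^+)\le G(\theta)+C\log(1+Jw)\lesssim G(\theta)+\log J.$$
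It therefore suffices to prove $G(\theta^+)\gtrsim N$.

Consider a complete block with $k$ points spanning $[a,a+\ell]$, so that $kV(\ell)\ge1$. Call it right-heavy if at least $k/2$ of its points lie in $[a+\ell/2,a+\ell]$.

Suppose first that at least $N/2$ complete blocks are right-heavy. Fix a smooth $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/2,\infty)$. For a right-heavy block put $g(t)=\chi\{(t-a)/\ell\}$. By (1),
$$\|g\|_{\theta^+}^2\lesssim\min(\ell^{1-2m}/u,\ \ell^{1-2M}/v)\lesssim1/V(\ell)\le k .$$
Moreover $g$ vanishes on all earlier blocks, and its sum of squares over this block is at least $k/2$.

Under the prior with parameter $\theta^+$, write $U=\xi g/\|g\|_{\theta^+}+\widetilde U$, with $\xi$ standard normal and independent of $\widetilde U$. Add standard normal noise at the design points. The earlier observations do not involve $\xi$. The conditional covariance of this block's observations, given the earlier ones, therefore dominates $I+gg^\top/\|g\|_{\theta^+}^2$, where $g$ is restricted to the block. Its determinant is at least $1+c$.

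The product of the conditional determinants over all blocks is $\det(I+K_{\theta^+})$, and every factor is at least one. Hence $G(\theta^+)\gtrsim N$.

In the other case, at least $N/2$ complete blocks have at least half their points in their left halves. Use $g(t)=\chi\{(a+\ell-t)/\ell\}$ and condition from right to left. The norm bound is unchanged, because $g(0)=1$, the derivatives of $g$ vanish at $0$, and $\ell\le1$. This proves (8).

*Conclusion.* Put $\psi(\lambda)=\log(1+\lambda)-\lambda/(1+\lambda)$, so that $\sum_i\psi(\lambda_i)=G-\operatorname{tr}S_\theta$. For each $\eta>0$ there is $C_\eta\ge1$ with $\log(1+\lambda)\le\eta+C_\eta\psi(\lambda)$ for all $\lambda\ge0$. Use this for the first $(Mr+1)(N+1)$ eigenvalues, and (7) for the rest:
$$G\le C_\eta(G-\operatorname{tr}S_\theta)+\{(Mr+1)\eta+1/r\}(N+1).$$
By (8), we can fix $r$ and then $\eta$ so that the last term is at most $(G+\log J)/2$. The lemma follows with $c_0=1/(2C_\eta)$. ∎

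### A.3 Proof of Theorem 1

Let $L(\theta,s)$ and $L_0(s)$ be the densities at $Y$ of $\mathsf N(0,sI+K_\theta)$ and $\mathsf N(f,sI)$. Put $\Delta(s)=\log s+1/s-1$ and $\eta_0=c_0/4$.

**Lemma 3.** *Let $f\in\mathbb R^J$ be arbitrary and $Y=f+\varepsilon$, with $\varepsilon\sim\mathsf N(0,I)$. With probability at least $1-CJ^{-2}$, simultaneously for all $\theta$ and $s$,*
$$\varepsilon^\top S_\theta\varepsilon\lesssim\Psi(\theta)+\log J,\tag{9}$$
$$-C\{\Psi(\theta)+\log J\}\le\log\frac{L(\theta,s)}{L_0(s)}\le-c\Psi(\theta)+C\log J\qquad(|s-1|\le\eta_0),\tag{10}$$
$$\log\frac{L_0(s)}{L_0(1)}\ge-J\Delta(s)-C\log J,\qquad\log\frac{L(\theta,s)}{L_0(1)}\le-\frac{J\Delta(s)}4+C\log J\qquad(s\ge1-\eta_0).\tag{11}$$

*Proof.* Define
$$Q(\theta)=|\varepsilon|^2-Y^\top(I+K_\theta)^{-1}Y=\varepsilon^\top S_\theta\varepsilon-2f^\top(I-S_\theta)\varepsilon-B(\theta).$$
Both $Q(\theta)$ and $\varepsilon^\top S_\theta\varepsilon$ increase with $\theta$, and
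$$2\log\{L(\theta,s)/L_0(s)\}=-G(\theta/s)+Q(\theta/s)/s.\tag{12}$$

Fix a small $\delta>0$. Consider the grid of $\theta$ with coordinates in $\{0\}\cup\{J^{-1}(1+\delta)^i:i\ge0\}$. We have $\operatorname{tr}S_\theta^2\le G$, $\|S_\theta\|\le1$ and $|(I-S_\theta)f|^2\le B$. Apply (2) and the normal tail bound with $x=\delta'\Psi(\theta)+3\log J$, where $\delta'$ is small relative to $\delta$. Except with probability $3e^{-x}$,
$$\varepsilon^\top S_\theta\varepsilon+2|f^\top(I-S_\theta)\varepsilon|\le\operatorname{tr}S_\theta+\delta\Psi(\theta)+C\log J.\tag{13}$$
By the lower bound in Lemma 2(i), the sum of $e^{-\delta'\Psi}$ over the grid is $O\{(\log J)^4\}$. Thus (13) holds on the whole grid with the required probability.

Enclose a general $\theta$ between neighboring grid points $\theta_-\le\theta\le\theta_+$. Coordinatewise, $\theta_+\le(1+\delta)\theta_-+1/J$. Since $\operatorname{tr}K_{(1,1,1,1)}\lesssim J$,
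$$G(\theta_+)\le(1+\delta)G(\theta)+C,\qquad I+K_{\theta_+}\preceq C(I+K_{\theta_-}).$$
In particular $B(\theta_\pm)\asymp B(\theta)$. Monotonicity, (13) and Lemma 1 now give (9) and, for small $\delta$,
$$-C\{\Psi(\theta)+\log J\}\le Q(\theta)\le(1-c_0/2)G(\theta)-cB(\theta)+C\log J.$$
For $s\ge1-\eta_0$ we have $(1-c_0/2)/s\le1-c_0/4$. So (12) is at most $C\log J$ for all such $s$. It also satisfies (10), because $\Psi(\theta/s)\asymp\Psi(\theta)$ for $|s-1|\le\eta_0$.

Finally,
$$2\log\{L_0(s)/L_0(1)\}=-J\Delta(s)+(|\varepsilon|^2-J)(1-1/s).$$
With the required probability, $\big||\varepsilon|^2-J\big|\lesssim(J\log J)^{1/2}$. Also $\Delta(s)\gtrsim(1-1/s)^2$ for $s\ge1/2$. The last term is therefore at most $J\Delta(s)/2+C\log J$ in absolute value, which proves (11). ∎

*Part (a).* Write $d=d_J$. By (10), uniformly over $|s-1|\le\eta_0$,
$$\Pi(\Psi>C_*d\mid s,Y)\le\exp(-cC_*d+Cd)\le e^{-d}$$
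for large $C_*$. By (10) and (11), for $\eta\le\eta_0$,
$$\int\frac{L(\theta,s)}{L_0(1)}\,d\Pi\ge e^{-Cd-CJ\eta^2}\,\Pi(|s-1|\le\eta).\tag{14}$$
This denominator is thus at least $e^{-o(J)}$. The upper bound in (11) then removes all $s\ge1-\eta_0$ at a fixed positive distance from $1$.

To treat $s<1-\eta_0$, we add noise. Let $Y^*=\eta_0^{1/2}Y+(1-\eta_0)^{1/2}Z$, with $Z$ an independent standard normal vector. Let $\mathcal E\subset\mathbb R^J$ be the event of Lemma 3 for the mean vector $\eta_0^{1/2}f$, and put $\phi(Y)=P(Y^*\in\mathcal E\mid Y)$. Under the truth, $\mathsf E(1-\phi)\lesssim J^{-2}$, so $\phi\to1$ almost surely.

If instead $Y\sim\mathsf N(0,sI+K_\theta)$ with $s<1-\eta_0$, then $Y^*\sim\mathsf N(0,s^*I+K_{\eta_0\theta})$ with $s^*\in[1-\eta_0,1-\eta_0^2]$. Integrating (11) over $\mathcal E$ shows that $\phi$ then has expectation at most $e^{-cJ}$. By Fubini's theorem, under the truth,
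$$\mathsf E\Big[\phi(Y)\int_{s<1-\eta_0}\frac{L(\theta,s)}{L_0(1)}\,d\Pi\Big]\le e^{-cJ}.$$
Markov's inequality, the Borel–Cantelli lemma and (14) complete (a).

Under Assumption 3 we may take $\eta=J^{-1/2}$ in (14). The same argument then gives
$$\Pi\{|s-1|\le C(d/J)^{1/2}\mid Y\}\to1\quad\text{almost surely}.\tag{15}$$

*Parts (b) and (c).* Fix $(\theta,s)$ with $\Psi(\theta)\le C_*d$ and $|s-1|\le\eta_0$. The conditional posterior is Gaussian. Its mean $\hat U$ has design values $S_{\theta/s}Y$, and its covariance at the design is $sS_{\theta/s}$. Also $s\|\hat U\|_\theta^2=Y^\top S_{\theta/s}(I-S_{\theta/s})Y$. Expanding the squares and using (9),
$$|\hat U-U_0|^2+s\|\hat U\|_\theta^2=B(\theta/s)+\varepsilon^\top S_{\theta/s}\varepsilon\lesssim d.\tag{16}$$

Take $h=h_J$ and $\ell=1/d$ in Lemma 2, which is allowed when $hd\to0$. Part (ii) and $G\lesssim d$ give $V(\ell)\lesssim hd$.

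The prior process is distributed as the centered posterior process plus an independent centered process. By Jensen's inequality, the last bound in Lemma 2(iii) therefore also holds for $U-\hat U$ under the posterior. Writing $U-\mathcal IU_0=\mathcal I(U-U_0)+(U-\mathcal IU)$, we obtain
$$\mathsf E\big(\|U-\mathcal IU_0\|_{(\ell)}^2\mid\theta,s,Y\big)\lesssim\frac h\ell\big(|\hat U-U_0|^2+\operatorname{tr}S_{\theta/s}\big)+V(\ell)\|\hat U\|_\theta^2+\frac{V(\ell)}\ell\lesssim hd^2 .$$
The expected squared distance from $U$ to $\mathcal IU_0$ is thus $O(hd)$ in $L_2$ and $O(hd^2)$ in $L_\infty$.

By local polynomial approximation, $\|U_0-\mathcal IU_0\|_\infty\to0$ for continuous $U_0$, and $\|U_0-\mathcal IU_0\|_2\lesssim d^{-\beta}$ in case (c). Markov's inequality finishes the proof. ∎

### A.4 Proof of Theorem 2

*Part (a).* Some compact set $\Theta_0\subset\{p>0,u>0\}$ has positive prior probability. On it, (1) and Lemma 2(i) give $\Psi\lesssim J^{1/(2m)}$. Apply Theorem 1 with $d_J=CJ^{1/(2m)}$.

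For the other two parts, fix a smooth $\varphi$ with compact support in $(1/2,1)$, equal to one on $[0.6,0.9]$. We specify designs along a subsequence, and use equally spaced designs for all other $J$.

*Part (b).* Suppose $\delta_J\ge cJ^{-1/(2m)}$ along a subsequence. Place $N=\lceil J^{1/(2m)}/c\rceil$ equally spaced points in $(1/2,1]$, and space the rest equally in $[0,1/2]$. Let $p=q=1$ and $v=0$, and let $u$ be uniform on $\{0,1\}$. Take $U_0=a\varphi$.

At $u=0$ we have $\Psi\lesssim\log J+a^2N$, with a constant independent of $a$. At $u=1$, (6) gives $\Psi\gtrsim J^{1/(2m)}$. For small $a>0$, Theorem 1(a) therefore gives $\Pi(u=0\mid Y)\to1$ along the subsequence. When $u=0$, $U$ is a polynomial of degree less than $M$. The function $U_0$ has positive $L_1$ distance from that space.

*Part (c).* We hide an oscillation in small clusters of design points, so that the smooth layer extrapolates it across the gaps.

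*One stage.* Along a subsequence, $N=\lceil\max(1/\delta_J,J^{1/(2M)})\rceil$ is $o(J^{1/(2m)})$. For these $J$, put
$$\nu=\lceil N^{1/(2M)}\rceil,\qquad\tau=\nu^{-2m-1}/\log\nu .$$
The inequality $2mn>M$ is equivalent to $2m-1>2m^2/M$. Since $J\ge N^{2m}$ eventually, it follows that
$$N/J=o\{(\nu\tau)^{2m}\}.\tag{17}$$

Let the $y_i$ be the multiples of $1/\nu$ in $[0.7,0.8]$. Fix a smooth compactly supported $\chi$ equal to one on $[0,m]$, and define
$$g(t)=\varphi(t)\sin^m(\pi\nu t),\qquad\tilde g(t)=g(t)\sum_i\chi\{(t-y_i)/\tau\}.$$
Then $\|g\|_{H^M}^2\lesssim N$. Since $g$ has a zero of order $m$ at each $y_i$, we have $|D^m\tilde g|\lesssim\nu^m$. The support of $\tilde g$ has measure $O(\nu\tau)$. Hence $\|\tilde g\|_{H^m}^2\lesssim1/\log\nu\to0$.

The design has three parts:

- $N$ equally spaced points in $(1/2,1]$;
- each cluster point $y_i+j\tau$, $0\le j\le m$, repeated $\lfloor J/\{2(m+1)\nu\}\rfloor$ times;
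- the remaining points, equally spaced in $[0,1/2]$.

It is left-dense and has $h_J\le\delta_J$. The functions $g$ and $\tilde g$ agree at all design points outside the first part.

*Combining the stages.* Put $J_0=1$. We choose $J_k\ge2J_{k-1}$ inductively from the subsequence, and index the objects above by $k$. Let $u_k=J_k^{-3}$ and $F_k=\tilde g_1+\dots+\tilde g_k$. Take $J_k$ so large that
$$\|\tilde g_k\|_{H^m}\le2^{-k}/J_{k-1},\qquad\|F_{k-1}\|_{H^M}^2+k\le N_k,\qquad(J_ku_{k-1})^{1/(2m)}\ge kN_k.$$
Then $U_0=\sum_k\tilde g_k$ belongs to $H^m$, and $\|U_0-F_k\|_\infty\lesssim1/J_k$.

Let the four variances be independent, with $p,q,v$ uniform on $[1,2]$. Let $u$ have mass $2^{-k}$ spread uniformly on $[u_k,2u_k]$, for each $k\ge1$.

*The posterior at $J=J_k$.* For $u\in[u_k,2u_k]$, Lemma 2(i) gives $G\lesssim N$. The trial function $F_{k-1}+g$ gives $B\lesssim N$. So Theorem 1(a) applies with $d_J=CN$. By (6), it excludes $u\ge u_{k-1}$.

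With posterior probability tending to one, we thus have $u\le2u_k$, and (16) holds with $d\asymp N$. The component of $\hat U$ belonging to $X_m$ then has supremum norm $O\{(uN)^{1/2}\}=O(1/J)$. Subtract this component and $F_{k-1}$ from $\hat U$, and call the result $z$. Then
$$\|z\|_{H^M}\lesssim\nu^M,\qquad\|z-\tilde g-(\hat U-U_0)\|_\infty\lesssim1/J,\qquad|z-\tilde g|^2\lesssim N.$$

By the replication and (17),
$$\sum_i\sum_{j=0}^m(z-g)^2(y_i+j\tau)\lesssim N\nu/J=o\{\nu(\nu\tau)^{2m}\}.$$
The $m$th difference of $g$ with step $\tau$ at $y_i$ has absolute value of order $(\nu\tau)^m$. The same is therefore true of $z$ for at least half of the indices $i$. For each of these, $|D^mz|\gtrsim\nu^m$ somewhere in $[y_i,y_i+m\tau]$.

On an interval $T$ of length $\ell$, Taylor's formula and equivalence of norms on polynomials give
$$\ell^m\sup_T|D^mz|\lesssim\ell^{-1}\|z\|_{L_1(T)}+\ell^{M-1/2}\|D^Mz\|_{L_2(T)} .$$
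Apply this to $[y_i,y_i+\rho/\nu]$, for fixed $\rho\in(0,1)$, and sum over those indices. Their number is of order $\nu$. The Cauchy–Schwarz inequality and division by $\nu$ yield
$$\rho^m\lesssim\rho^{-1}\|z\|_1+\rho^{M-1/2}.$$
Since $M-1/2>m$, a small $\rho$ gives $\|z\|_1\gtrsim1$. As $\|\tilde g\|_1\to0$, we get $\|\hat U-U_0\|_1\ge\eta$ for a fixed $\eta>0$.

The conditional posterior is symmetric about $\hat U$. The functions $U$ and $2\hat U-U$ cannot both lie at distance less than $\eta$ from $U_0$. Hence $\Pi(\|U-U_0\|_1<\eta\mid Y)\le1/2+o(1)$ along $(J_k)$, almost surely. ∎

### A.5 Proof of Corollary 1

(a) If $U_0$ is continuous, uniform approximation by smooth functions shows that $\sup_{\Theta_0}\Psi=o(J)$. Apply Theorem 1(b) with $d_J=\sup_{\Theta_0}\Psi+\log J$. If $U_0\in H^m$, take $d_J\asymp J^{1/(2m)}$. Then $h_Jd_J^2\to0$, because $m\ge2$.

(b) Put $d=J^{1/(2\beta+1)}$ and $x=d^{2m}/J$, so that $1/x\le d$. The set $\{x\le u\le2x,\ 1\le v\le2\}$ has prior probability at least $e^{-Cd}$, and $G\lesssim d$ on it. If $U_0\in H^m$ and $\beta=m$, then $B\lesssim d$ there by (1).

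In the Hölder case, extend $U_0$ to $t<0$ by its Taylor polynomial of degree $\lceil\beta\rceil-1$. Convolve it at scale $1/d$ with a smooth kernel that is supported in $[1,2]$ and reproduces polynomials of degree less than $m$. The result $g$ equals that Taylor polynomial near zero. It satisfies $\|g-U_0\|_\infty\lesssim d^{-\beta}$ and $\|D^mg\|_\infty\lesssim d^{m-\beta}$. Hence
$$B\lesssim Jd^{-2\beta}+1+d^{2m-2\beta}/x\lesssim d.$$
Apply Theorem 1(c) with $d_J=Cd$, noting that $d^{-2\beta}=d/J\lesssim h_Jd$. ∎

### A.6 Proof of Theorem 4

From now on $p,q$ are fixed and positive. Write $\Sigma=sI+K_\theta$, and let $k_\theta(t)$ be the vector of prior covariances between $U(t)$ and the design values. The noise part of $\hat U$ is $e(t)=k_\theta(t)^\top\Sigma^{-1}\varepsilon$.

Let $\mathcal V$ be the integration operator on $L_2[0,1]$, and put $\Phi w=(\mathcal V^mw(t_j))_j$. Then
$$R_m=\Phi\Phi^*,\qquad R_M=\Phi\mathcal V^n(\mathcal V^n)^*\Phi^*\preceq R_m.\tag{18}$$

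Call $(\theta,s)$ *regular* if $G(\theta)\le J^{3/10}$ and $|s-1|\le J^{-1/3}$. Suppose Assumptions 1 and 3 hold and $U_0\in H^m$. Theorem 1(a) and (15) then apply with $d_J\asymp J^{1/(2m)}\le J^{1/4}$. Regular pairs thus have posterior probability tending to one, almost surely.

**Lemma 4.** *Let $U_0$ and $\omega$ be fixed bounded functions. Almost surely, the following hold for all large $J$, with constants independent of $U_0$.*

*(i) Let $(\theta,s)$ be regular and $K_{\theta'}\preceq K_\theta$. Suppose that $x^\top(K_\theta-K_{\theta'})x\ge x^\top(sI+K_{\theta'})x$ on a subspace of dimension $r$. Then*
$$\log\{L(\theta,s)/L(\theta',s)\}\le-cr+C\{B(\theta')+\log J\}.$$

*(ii) For all $u,v\in[0,2J]$ and $s\in[1/2,2]$,*
$$\|e\|_2^2\lesssim(\log J)\,\mathsf E\|e\|_2^2+\frac1J,\qquad\Big(\int\omega e\Big)^2\lesssim(\log J)\,\mathsf E\Big(\int\omega e\Big)^2+\frac1J .$$

*Proof.* (i) First fix the parameters. Put
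$$\Sigma'=sI+K_{\theta'},\qquad T=\Sigma'^{-1/2}(K_\theta-K_{\theta'})\Sigma'^{-1/2},\qquad\Omega=T(I+T)^{-1}.$$
Twice the log ratio is $-\log\det(I+T)+z^\top\Omega z$, where $z=\Sigma'^{-1/2}Y$. The mean of $z$ has squared norm $O\{B(\theta')\}$, and its covariance is at most $I/s$. By (2) and the normal tail bound, except with probability $3e^{-x}$,
$$z^\top\Omega z\le s^{-1}\operatorname{tr}\Omega+C\{(x\operatorname{tr}\Omega^2)^{1/2}+x+B(\theta')\}.$$

Since $\operatorname{tr}\Omega\le\log\det(I+T)\le G(\theta/s)$, regularity gives $|s^{-1}-1|\operatorname{tr}\Omega=o(1)$. Also
$$\log\det(I+T)-\operatorname{tr}\Omega\ge\tfrac12\operatorname{tr}\Omega^2\ge r/8,$$
because $T$ has $r$ eigenvalues of at least one. Taking $x=A\log J$ proves the bound with exceptional probability $3J^{-A}$.

For uniformity, restrict $s$, and $\log(1+u)$ and $\log(1+v)$ for both parameters, to multiples of $J^{-4}$. By Lemma 2(i), only polynomially many grid values are needed. Choose $A$ so that the union bound is summable.

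Now round $\theta$ up, and round $\theta'$ and $s$ down. This preserves both matrix hypotheses, and preserves the regularity bounds up to constants. Since $R_k\preceq JI$, it changes each covariance matrix by a factor $1+O(J^{-3})$ in the positive semidefinite order. It therefore changes $B(\theta')$ by a bounded factor, and each log likelihood by $O\{J^{-3}(J+|Y|^2)\}=o(1)$.

(ii) Almost surely $|\varepsilon|^2\le2J$ eventually. The derivatives of $e(t)$ in $(u,v,s)$ are then bounded by a fixed power of $J$ on the stated range. Apply (2) and a union bound on a sufficiently fine polynomial grid. ∎

We convert likelihood comparisons into posterior bounds as follows. Suppose $L(\theta,s)\le\lambda L(\theta',s)$ for every $(\theta,s)\in\mathcal A$ and every $\theta'$ obtained by moving specified coordinates of $\theta$ into a given set of prior probability $\pi$. Averaging over that set and using prior independence gives
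$$\Pi(\mathcal A\mid Y)\le\lambda/\pi.\tag{19}$$

**Lemma 5.** *Let Assumptions 1 and 3 hold, and let $h=h_J=o\{(\log J)^{-4M}\}$. Suppose either that $U_0\in H^M$, or that $U_0\in H^m$ and $\Pi(u\ge u_*)=1$ for some $u_*>0$. Almost surely, on a set of $(\theta,s)$ whose posterior probability tends to one,*
$$\mathsf E(\|U-U_0\|_2^2\mid\theta,s,Y)\lesssim h\|U_0\|_\theta^2+h^{1/2}\log J.$$

*Proof.* We first exclude large variances among regular pairs. Fix compact intervals $I_u,I_v\subset(0,\infty)$ of positive prior probability for $u$ and $v$. Use the subspace in Lemma 2(ii) with $\ell=h^{1/(4M)}$. Its dimension $r$ satisfies $r/\log J\to\infty$.

If $u>h^{-1/2}$, take $(u',v')\in I_u\times I_v$. By (18), $K_\theta-K_{\theta'}\succeq(u/2)R_m$ for large $J$. On the subspace, this form is at least $ch^{-1/2}\ell^{2m-1}|a|^2$, and $h^{-1/2}\ell^{2m-1}\to\infty$. The form of $sI+K_{\theta'}$ is $O(|a|^2)$.

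If $u\le h^{-1/2}$ and $v>1/h$, take $u'=u$ and $v'\in I_v$. The form of $K_\theta-K_{\theta'}$ is at least $ch^{-1/2-1/(4M)}|a|^2$. That of $sI+K_{\theta'}$ is $O(h^{-1/2}|a|^2)$.

In both cases $B(\theta')\lesssim1$ by (1). Lemma 4(i) and (19) therefore show that $u,v\le1/h$ with posterior probability tending to one.

For such regular pairs, use Lemma 2(iii) with $\ell=h^{1/2}$. Since $m\ge2$, we have $V(\ell)\le2h^{1/2}$. The integrated posterior variance is the Bayes risk given $(\theta,s)$. It is at most the risk of the estimator $\mathcal IY$, which is $O\{V(\ell)+h/\ell\}=O(h^{1/2})$.

The posterior variance at $t$ is the mean squared error of $k_\theta(t)^\top\Sigma^{-1}Y$ under the Gaussian model. It is therefore at least $s|\Sigma^{-1}k_\theta(t)|^2=s\,\mathsf Ee(t)^2$. Lemma 4(ii) now gives $\|e\|_2^2\lesssim h^{1/2}\log J$.

It remains to bound the bias $b=U_0-(\hat U-e)$. The function $U_0-b$ minimizes $|g-U_0|^2+s\|g\|_\theta^2$. Comparison with $g=U_0$ gives $|b|^2+\|b\|_\theta^2\lesssim\|U_0\|_\theta^2$. By Lemma 2(iii),
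$$\|b\|_2^2\lesssim h|b|^2+\ell V(\ell)\|b\|_\theta^2\lesssim h\|U_0\|_\theta^2 .$$
Adding the three contributions proves the lemma. ∎

In Theorem 4, $\|U_0\|_\theta$ is bounded by (1). Lemma 5 gives consistency for $U$, and Theorem 1(a) gives it for $s$. ∎

### A.7 Proof of Theorem 3

Put $u_J=J^{-1/(2m\gamma+1)}$ and $v_J=u_J^{1/(2n\gamma+1)}=J^{-\kappa}$. Then
$$(Ju_J)^{1/(2m)}=u_J^{-\gamma},\qquad(v_J/u_J)^{1/(2n)}=v_J^{-\gamma}.\tag{20}$$
By Assumption 4, there is $c_1\in(0,1)$ such that both hyperpriors give $[c_1x,x]$ probability at least $\exp(-Cx^{-\gamma})$ for all small $x$.

*Part (a).* We bound the variances from below. The argument holds for arbitrary data and all $s\ge1/2$.

Increasing a variance decreases $Y^\top\Sigma^{-1}Y$. If $\theta'$ is obtained by raising $u$ to $u'\le u_J$, it follows from Lemma 2(i) that
$$2\log\frac{L(\theta,s)}{L(\theta',s)}\le\log\det(I+u'R_m/s)\lesssim u_J^{-\gamma}.$$
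For $\eta\le c_1$, average over $u'\in[c_1u_J,u_J]$ to obtain
$$\Pi(u\le\eta u_J\mid v,s,Y)\le e^{Cu_J^{-\gamma}}\frac{\Pi(u\le\eta u_J)}{\Pi(c_1u_J\le u\le u_J)}\le\exp\{(C-c\eta^{-\gamma})u_J^{-\gamma}\}.$$
Fix $\eta$ so small that this tends to zero.

Now let $u\ge\eta u_J$. Since $\Sigma\succeq u\Phi\Phi^*$, we have $\Phi^*\Sigma^{-1}\Phi\preceq u^{-1}I$. The singular values of $\mathcal V^n$ are $O(i^{-n})$, by piecewise Taylor approximation. If $\theta'$ is obtained by raising $v$ to $v'\le v_J$, then (18), (5) and (20) give
$$2\log\frac{L(\theta,s)}{L(\theta',s)}\le\log\det\{I+v'(\mathcal V^n)^*\Phi^*\Sigma^{-1}\Phi\mathcal V^n\}\lesssim(v'/u)^{1/(2n)}\lesssim v_J^{-\gamma}.$$
The same averaging shows that, for some $\eta'>0$, we have $v\ge\eta'v_J$ with posterior probability tending to one.

On that event, (1) gives $h_J\|U_0\|_\theta^2\lesssim h_J/v_J\to0$. Lemma 5 and Theorem 1(a) prove (a).

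*Part (b).* Pass to a subsequence along which $N_Jv_J$ is bounded. We first show that, whenever $\|U_0\|_{H^M}\le1$,
$$\Pi(u+v\le Cv_J\mid Y)\to1\quad\text{almost surely},\tag{21}$$
with $C$ independent of $U_0$.

For $u\in[c_1u_J,u_J]$ and $v\in I_v$, Lemma 2(i) and (1) give $\Psi\lesssim u_J^{-\gamma}$. Here we use $J^{1/(2M)}\le J^{1/(2m+1)}\le u_J^{-\gamma}$. Theorem 1(a) thus applies with $d_J=Cu_J^{-\gamma}$. By (6) and (20), it confines the posterior to $u\le Cu_J$.

Consider regular pairs with $u\le Cu_J$ and $v>Av_J$, where $A$ is a large constant. Take $u'=u$ and $v'\in[c_1v_J,v_J]$. Apply Lemma 2(ii) with $h\asymp1/J$ and $\ell=A^{-1/(4n)}v_J^\gamma$. For large $J$ we have $\ell\ge u_J^\gamma$, and so
$$(J\ell)^{-1}\le u_J\ell^{2m-1}=A^{1/2}v_J\ell^{2M-1}.$$
On the resulting subspace, the form of $sI+K_{\theta'}$ is at most $CA^{1/2}v_J\ell^{2M-1}|a|^2$. The form of $K_\theta-K_{\theta'}$ is at least $cAv_J\ell^{2M-1}|a|^2$.

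For large $A$, Lemma 4(i) therefore applies with $r\gtrsim A^{1/(4n)}v_J^{-\gamma}$. Also $B(\theta')\lesssim1/v_J\le v_J^{-\gamma}$. By (19), these pairs have posterior probability at most $\exp\{(C-cA^{1/(4n)})v_J^{-\gamma}\}$. Since $u_J\le v_J$, this proves (21).

We now choose $U_0$. With $\varphi$ as in Section A.4 and a large fixed $\nu$, put
$$\omega(t)=\nu^{-M}D^M\{\varphi(t)\sin\nu t\},\qquad\Lambda(g)=\int\omega g.$$
Uniformly for large $\nu$, $\|\omega\|_\infty\lesssim1$ and $\|\omega\|_2\gtrsim1$. Take $U_0=a\omega$, with $a>0$ so small that $\|U_0\|_{H^M}\le1$. Then $\Lambda(U_0)\gtrsim a$ and $|f|\lesssim aN_J^{1/2}$.

The functional $\Lambda$ annihilates polynomials of degree less than $M$. For $k=m,M$, integration by parts gives $\Lambda(X_k)=\int w_k\,dW_k$, where $w_k$ is supported in $(1/2,1)$ and $\|w_k\|_2\lesssim1/\nu$.

Let $\zeta$ be the vector of prior covariances between $\Lambda(U)$ and the design values. Its entries vanish for $t_j\le1/2$. On the event in (21), the other entries are $O(v_J/\nu)$, so $|\zeta|\lesssim v_JN_J^{1/2}/\nu$.

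The conditional posterior mean of $\Lambda(U)$ is $\zeta^\top\Sigma^{-1}f+\Lambda(e)$. For $s\in[1/2,2]$, using Lemma 4(ii) for the second term,
$$|\zeta^\top\Sigma^{-1}f|\lesssim aN_Jv_J/\nu,\qquad\Lambda(e)^2\lesssim N_Jv_J^2\log J+1/J\to0.$$
The conditional posterior variance is at most the prior variance, which is $O(v_J)$.

Because $N_Jv_J$ is bounded, we can fix $\nu$ so that the first term is at most $\Lambda(U_0)/4$. Then $\Pi\{\Lambda(U)\le\Lambda(U_0)/2\mid Y\}\to1$ along the subsequence. On this event, $\|U-U_0\|_1\ge\Lambda(U_0)/(2\|\omega\|_\infty)$, which proves (b).

For the final assertion, suppose $\delta_J\ge cJ^{-\kappa}$ along a subsequence. There, space the points equally within each half, with $N_J=\lceil J^\kappa/c\rceil$. Use equally spaced designs for all other $J$, and apply (b). ∎

### A.8 Proof of Corollary 2

Put $\rho_J=J^{-1/(2k+1)}$ and let $U_0\in H^M$. The remaining variance lies in $[\rho_J,2\rho_J]$ with prior probability at least $e^{-C/\rho_J}$. On this set, (1) and Lemma 2(i) give $\Psi\lesssim1/\rho_J$. Theorem 1 with $d_J=C/\rho_J$ therefore gives consistency when $h_J=o(\rho_J)$.

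For a left-dense design, Theorem 1(a) and (6) give (21) with $\rho_J$ in place of $v_J$, with a constant that is uniform over $\|U_0\|_{H^M}\le1$. The argument with the functional $\Lambda$ in Section A.7 then applies unchanged. ∎
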